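\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{When Is a Neural ODE Exactly a ResNet?\\ A Rigidity Theorem and a Converse Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Is a Neural ODE Exactly a ResNet?}
\institute{}
\maketitle

\begin{abstract}
A residual network (ResNet) can stand in for a neural ordinary differential equation (neural ODE) during safety verification, once its output set is enlarged by a bound on the error between the two models. We ask when this error is zero. If the vector field is a tanh or sigmoid multilayer perceptron, we prove a dichotomy. Either the model is an additive coupling layer in suitable linear coordinates, and one residual block is exact, or no finite tanh or sigmoid network agrees with the neural ODE on any open set of inputs. The result extends to vector fields with skip connections under a sharp non-resonance condition. For general Lipschitz vector fields, we then prove a converse to the known error bounds: an error of at most $\delta$ along a trajectory keeps its state at depth $t$ within $(t^2+5t)\delta$ of uniform straight motion. We determine the optimal constant in this estimate, and show that the estimate holds for all Lipschitz constants below $L_*\approx7.748$ and fails at $L_*$.

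\keywords{Neural ODE, ResNet, Verification proxy, Exact discretization, Converse error bound}
\end{abstract}

\section{Introduction}

A neural ODE~\cite{chen} transforms its input by following a learned vector field $f$ for one unit of time. A single Euler step for the same equation is the residual block $u\mapsto u+f(u)$ of a ResNet~\cite{he}. Sayed, Meyer and Ghazel~\cite{sayed} turned this resemblance into a verification method. They enclose the difference between the two outputs by bounding the Taylor remainder $\frac12f'f$ over a reachable tube, and use the enclosure to transfer safety properties from either model to the other.

This transfer is lossless when the error vanishes, which happens if every trajectory is a straight line travelled at constant speed. The standard example is the additive coupling layer~\cite{dinh}, with $f(y,z)=(0,F(y))$. However, the models are only compared at depth $1$, so a curved trajectory might return to its tangent line at just that moment. One might also hope to remove the error by using a deeper ResNet with different weights. An upper bound on the error rules out neither possibility.

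We settle both questions with the following contributions:
\begin{itemize}
\item[$\bullet$] We show that a tanh neural ODE is computed exactly by a finite tanh network if and only if all of its neurons are constant along trajectories (Theorem~\ref{thm:exact}). One block is then enough. Both architectures are arbitrary, and no genericity is assumed. The only hypothesis concerns a direct linear connection from the input to the output of $f$, and it is void when there is none.
\item[$\bullet$] For any Lipschitz activation, including ReLU, we show that the error at depth $1$ controls the deviation from straight motion at every depth, with an optimal constant and an optimal Lipschitz threshold (Theorem~\ref{thm:converse}). On invariant sets, this limits how conservative the remainder bound of~\cite{sayed} can be (Corollary~\ref{cor:tight}).
\end{itemize}

\paragraph{Related work.}
Upper bounds on the distance between the two models appear in~\cite{sander,sayed,tunnel}, and~\cite{sander} gives a depth-dependent field that attains its bound. These results do not decide whether the error of a given network vanishes. The embedding results in~\cite{kuehn} concern which maps are flows when the vector field is not restricted to be a finite network. Rivertz~\cite{rivertz} classifies scalar equations solved exactly by the improved Euler method for all step sizes, whereas only one step size is available here. Exactness of one Euler step for straight flows motivates rectified flows~\cite{liu}, and the converse is sometimes stated informally, for instance in~\cite{sujit}. Theorem~\ref{thm:converse} gives the exact Lipschitz range in which this converse holds for autonomous fields. To our knowledge, both theorems are new.

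The study of tanh networks through their complex poles comes from work on identifiability~\cite{fefferman,vlacic,grohs}. In particular, Lemma~\ref{lem:unique} is essentially due to Vla\v{c}i\'c and B\"olcskei~\cite{vlacic}, and to Sussmann~\cite{sussmann} for one hidden layer. Identifiability concerns linear relations between neurons. A flow also involves their products and derivatives, which we handle with Ax's theorem~\cite{ax} and a comparison of pole orders in the style of Liouville's theory of integration~\cite{rosenlicht}. Lemma~\ref{lem:constant} was suggested by Newman's theorem on periodic transformations~\cite{newman}. The converse bound uses classical tools from renewal theory~\cite{feller} and differential-difference equations~\cite{bellman,slater}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines the models and our two problems. Section~\ref{sec:approach} solves them in turn. Section~\ref{sec:examples} treats the benchmark used in~\cite{sayed} and gives examples showing that the hypotheses are needed. Section~\ref{sec:conclusion} concludes.

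\section{Preliminaries}
\label{sec:prelim}

\subsection{Neural ODE and ResNet models}

Fix any norm on $\R^n$, and let $f:\R^n\to\R^n$ be Lipschitz with constant $L>0$. We write $\Phi(t,u)$ for the solution of
\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t)),\qquad x(0)=u.
\end{equation}
The error between this neural ODE and its residual block is
\[
\varepsilon(u)=\Phi(1,u)-u-f(u).
\]

To describe tanh networks, let $\cN_{-1}=\R$ be the constant functions on $\R^n$ and $\cN_0$ the affine functions. For $d\ge1$, let $\cN_d$ be the real span of $\cN_0$ and of all $\tanh h$ with $h\in\cN_{d-1}$. Put $\cN=\bigcup_d\cN_d$. A \emph{tanh network} is a map whose components belong to $\cN$.

This class allows any finite depth and width and any skip connections. It contains sigmoid networks, since $(1+e^{-s})^{-1}=\frac12+\frac12\tanh\frac s2$. It is closed under composition, so it contains every ResNet built from such blocks. Tanh networks are real analytic and have bounded first derivatives. When $f$ is one of them, we can write uniquely
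\begin{equation}\label{eq:split}
f(x)=Ax+N(x),\qquad N\text{ bounded},
\end{equation}
and $\Phi(1,\cdot)$ is an analytic diffeomorphism. For a multilayer perceptron with at least one hidden layer, $A=0$.

\subsection{Problem definition}

Our first question allows the discrete model to be chosen freely.

\begin{problem}[Exact Proxy]\label{pb:exact}
For which tanh networks $f$ does $\Phi(1,\cdot)$ agree with some tanh network on a nonempty open input set? For which of them is the block $u+f(u)$ itself exact?
\end{problem}

The second question is quantitative and makes no assumption on the architecture.

\begin{problem}[Converse Bound]\label{pb:converse}
If $\varepsilon$ is small along a trajectory, must $\Phi(t,u)$ stay close to $u+tf(u)$ at the other depths $t$?
\end{problem}

\section{Proposed approach}
\label{sec:approach}

Sections~\ref{sub:poles}--\ref{sub:exact} solve Problem~\ref{pb:exact}. In a sense defined below, a tanh network has only simple poles, while differentiation normally creates double poles. If $\Phi(1,\cdot)$ is a network, then so is its derivative along the flow, $f(\Phi(1,\cdot))$. The cancellations that this requires force all neurons to be periodic in depth, and a topological argument then makes them constant. Section~\ref{sub:converse} solves Problem~\ref{pb:converse} and can be read independently.

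\subsection{Poles of a tanh network}
\label{sub:poles}

We rely on the following transcendence theorem.

\begin{proposition}[Ax~\cite{ax}]\label{prop:ax}
Let $y_1,\dots,y_r\in\CC[[x_1,\dots,x_n]]$ have no constant term and be linearly independent over $\Q$. Then $\CC(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+\operatorname{rank}(\partial y_i/\partial x_j)$ over $\CC$.
\end{proposition}

\begin{lemma}\label{lem:indep}
If $w_1,\dots,w_m\in\cN$ have pairwise nonconstant differences, then $e^{w_1},\dots,e^{w_m}$ are linearly independent over $\CC[x_1,\dots,x_n]$.
\end{lemma}

\begin{proof}
Let $G$ be the finite set formed by the coordinates $x_i$, the $w_j$, and all arguments of $\tanh$ in chosen expressions for the $w_j$. Take a $\mathbb Z$-basis $y_1,\dots,y_r$ of the additive group generated by $\{g-g(0):g\in G\}$.

For $g\in G$, the function $e^g$ is a constant times a Laurent monomial in the $e^{y_i}$, so $\tanh g\in\CC(e^y)$. Hence all $g\in G$, and all $y_i$, belong to $\CC(x,e^y)$. The Jacobian of $y$ has rank $n$ because $G$ contains the coordinates. By Proposition~\ref{prop:ax}, the $n+r$ generators of $\CC(x,e^y)$ are algebraically independent. The $e^{w_j}$ are nonzero multiples of distinct Laurent monomials in the $e^{y_i}$, which proves the claim. \qed
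\end{proof}

An \emph{exponential sum} is a finite complex linear combination of functions $e^w$ with $w\in\cN$. These sums are analytic, so they form an integral domain. Let $\cK$ be its field of fractions. By Lemma~\ref{lem:indep},
\begin{equation}\label{eq:coordinates}
1,x_1,\dots,x_n\ \text{ are linearly independent over }\cK.
\end{equation}
For a $\Q$-vector space $E$ with $\R\subseteq E\subseteq\cN$, let $\cK(E)$ be the subfield obtained by using only exponents $w\in E$. It contains $\tanh w$ for all $w\in E$. By the chain rule, all partial derivatives of elements of $\cN$ belong to $\cK$.

We next define the order of an element of $\cK$ along ``$h=\alpha$'', where $h\in\cN$ is nonconstant and $\alpha\in\CC$. Put $[h]=\Q h+\R$. Grouping its terms, write an exponential sum as
\[
P=\sum_je^{w_j}P_j(h),
\]
where the $w_j$ are distinct modulo $[h]$, and each $P_j(\zeta)$ is a linear combination of functions $e^{q\zeta}$ with $q\in\Q$. Set
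\[
\nu_{h,\alpha}(P)=\min_j\,\ord_{\zeta=\alpha}P_j,\qquad \nu_{h,\alpha}(0)=+\infty.
\]
By Lemma~\ref{lem:indep}, the $P_j$ are determined by $P$ and the $w_j$. Changing a representative $w_j$ multiplies $P_j$ by a function without zeros, so $\nu_{h,\alpha}$ is well defined.

If all $w_j$ are chosen in a fixed $\Q$-linear complement of $[h]$, then the map $P\mapsto\sum_je^{w_j}P_j(\alpha+s)$ is a ring homomorphism into the power series in $s$ whose coefficients are exponential sums. By Lemma~\ref{lem:indep}, $\nu_{h,\alpha}(P)$ is the order of the resulting series. Thus $\nu=\nu_{h,\alpha}$ extends to a valuation on $\cK$:
\[
\nu(PQ)=\nu(P)+\nu(Q),\qquad \nu(P+Q)\ge\min\{\nu(P),\nu(Q)\},
\]
with equality in the second relation when $\nu(P)\ne\nu(Q)$. We use three of its properties.

\begin{description}
\item[(O1)] If $w=qh+c$ with $q\in\Q\setminus\{0\}$ and $c\in\R$, then $\nu_{w,q\alpha+c}=\nu_{h,\alpha}$, and $\nu_{h,\alpha}(\tanh w)$ is the order of $\tanh$ at $q\alpha+c$. Both facts follow directly from the definition.
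\item[(O2)] If $h\notin E$, then $\nu_{h,\alpha}$ vanishes on $\cK(E)\setminus\{0\}$. Indeed, $E\cap[h]=\R$, so the $P_j$ can be taken constant. In particular, $\nu_{h,\alpha}(\tanh w)=0$ for $w\notin[h]$. Together with (O1), this gives $\nu_{h,\alpha}(\tanh w)\ge-1$ for all $w\in\cN$.
\item[(O3)] Let $h_1,\dots,h_m\in\cN$ be nonconstant and distinct up to sign. Call $h_j$ \emph{leading} if $\nu_{h_j,i\pi/2}(\tanh h_k)\ge0$ for all $k\ne j$. Then every class $[h_l]$ contains a leading element.
\end{description}
To prove (O3), choose $h_j=qh_l+c$ in $[h_l]$ with $|q|$ maximal. Any other $h_k$ in this class equals $q'h_j+c'$ with $|q'|\le1$. The point $q'i\pi/2+c'$ is a pole of $\tanh$ only if $q'=\pm1$ and $c'=0$, which is excluded. The remaining $h_k$ are covered by (O2).

\begin{lemma}[cf.~\cite{vlacic}]\label{lem:unique}
Every $\phi\in\cN$ can be written as $\phi=\ell+\sum_{j=1}^ma_j\tanh h_j$, where $\ell$ is affine, $a_j\ne0$, and the $h_j\in\cN$ are nonconstant and distinct up to sign. This expression is unique up to the order and the signs of the pairs $(a_j,h_j)$.
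\end{lemma}

\begin{proof}
Existence follows by collecting terms. For uniqueness, suppose that such an expression is identically zero. Then $\ell$ is bounded, hence constant. If $m\ge1$, the expression has order $-1$ for $\nu_{h_j,i\pi/2}$ with $h_j$ leading, which is impossible. \qed
\end{proof}

We put $\supp\phi=\{\pm h_1,\dots,\pm h_m\}$. From now until the end of Section~\ref{sub:exact}, $f$ is a tanh network. Let $S$ be the smallest set that contains the supports of the components of $f$ and the support of each of its own elements. It is finite, because $\supp\phi\subseteq\cN_{d-1}$ for $\phi\in\cN_d$. We call its elements the \emph{neurons} of $f$. Up to sign, they are the pre-activations that remain after constant, duplicate and unused units have been eliminated.

Let $V$ be the matrix whose rows are the linear parts of the neurons. For a multilayer perceptron, its nonzero rows are the remaining first-layer weights, up to sign. By induction on depth, all neurons and the map $N$ depend on $x$ only through $Vx$. Conversely, $Vx$ is an affine function of the values $h(x)$ and $\tanh h(x)$, $h\in S$. Hence all neurons are constant along all trajectories if and only if $Vf\equiv0$.

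\subsection{Differentiating along the flow}

Write $D\phi=\phi'f$ for the derivative of $\phi$ along~\eqref{eq:ode}, and define
\[
\cM=\{\phi\in\cN:D\phi\in\cN\},\qquad E_d=\operatorname{span}_\Q S+\cN_d\quad(d\ge-1).
\]
The space $DE_{-1}$ has finite dimension over $\Q$. The next lemma says that it contains the derivative of every element in the support of a member of $\cM$, however deep that member is.

\begin{lemma}\label{lem:liouville}
Let $\phi=\ell+\sum_ja_j\tanh h_j\in\cM$ be written as in Lemma~\ref{lem:unique}.
\begin{enumerate}
\item[(a)] Every $Dh_j$ belongs to $\cK$.
\item[(b)] If $h_j$ is leading and $\nu=\nu_{h_j,i\pi/2}$, then $\nu(Dh_j)>0$, or $\nu(Dh_k)<0$ for some $k$.
\item[(c)] Every $Dh_j$ belongs to $DE_{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\psi=\phi-\ell$. Since $D\ell\in\cN$, we have $D\psi=\psi'Ax+\psi'N\in\cN$. An element of $\cN$ is a linear function plus an element of $\cK$, so~\eqref{eq:coordinates} shows that the row vector $\psi'A$ is constant. It is zero because $\psi$ is bounded. Thus $\psi(x+sA\xi)=\psi(x)$ for all $s\in\R$ and $\xi\in\R^n$.

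By Lemma~\ref{lem:unique}, each translate $h_j(\cdot+sA\xi)$ lies in the finite set $\supp\psi$. By continuity it does not depend on $s$. Therefore $h_j'A=0$, and $Dh_j=h_j'N\in\cK$.

(b) The function $D\psi=\psi'N$ is a bounded element of $\cN$, so $\nu(D\psi)\ge-1$ by (O2). On the other hand,
\[
D\psi=\sum_ka_k(1-\tanh^2h_k)\,Dh_k.
\]
If (b) failed, the $j$th term would have order $-2$ and all other terms would have nonnegative order. This would give $\nu(D\psi)=-2$.

(c) Let $d\ge-1$ be minimal such that all $Dh_k\in DE_d$, and suppose that $d\ge0$. Choose $j$ with $Dh_j\notin DE_{d-1}$. Replacing $h_j$ by a leading element of its class multiplies $Dh_j$ by a nonzero rational number, so we may assume that $h_j$ is leading. Note that $Dh_j\ne0$ and $h_j\notin E_{d-1}$.

For each $k$, write $Dh_k=w_k'Ax+w_k'N$ with $w_k\in E_d$. By (a) and~\eqref{eq:coordinates}, $w_k'A=0$. The entries of $w_k'$ and $N$ are polynomials in functions $\tanh w$ with $w\in S\cup\cN_{d-1}$. Hence $Dh_k\in\cK(E_{d-1})$. By (O2), every nonzero $Dh_k$ has order $0$ for $\nu_{h_j,i\pi/2}$, contradicting (b). \qed
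\end{proof}

\subsection{Periodicity of the neurons}

We now use the group property of the flow, which lets us apply Lemma~\ref{lem:liouville} to all iterates of the time-one map at once.

\begin{lemma}\label{lem:periodic}
If $R=\Phi(1,\cdot)$ is a tanh network, there is an integer $M\ge1$ such that $t\mapsto V\Phi(t,u)$ is $M$-periodic for every $u$.
\end{lemma}

\begin{proof}
Put $\sigma\phi=\phi\circ R$. Since $R$ is a diffeomorphism and a network, $\sigma$ maps $\cN$ and $\cK$ injectively into themselves. It fixes constants and commutes with $D$. Applying $\sigma$ to the expressions that define supports and orders gives
\begin{equation}\label{eq:equivariance}
\supp\sigma\phi=\sigma(\supp\phi),\qquad \nu_{\sigma h,\alpha}(\sigma P)=\nu_{h,\alpha}(P).
\end{equation}
In particular, $\sigma$ maps $\cM$ and $\Sigma=\bigcup_{\phi\in\cM}\supp\phi$ into themselves. By Lemma~\ref{lem:liouville}, $\cD=\operatorname{span}_\Q D\Sigma$ is a finite-dimensional $\Q$-subspace of $\cK$. Hence $\sigma\cD=\cD$.

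Write all elements of $\cD$ over a common denominator $Q$. The numerators and $Q$ use exponents from one finite set $F\subset\cN$, whose elements we may take to be distinct modulo constants.

\smallskip\noindent\emph{Step 1: every $h\in\Sigma$ is fixed by a power of $\sigma$.}
If $Dh=0$, then $\sigma h=h$. Suppose that $Dh\ne0$. The claim depends only on $[h]$, so we may assume that $h$ is leading in the expression of some $\phi\in\cM$.

By Lemma~\ref{lem:liouville}(b), some nonzero $P\in\cD$ has $\nu_{h,i\pi/2}(P)\ne0$. By~\eqref{eq:equivariance}, $\nu_{\sigma^kh,i\pi/2}(\sigma^kP)\ne0$ for every $k\ge0$. This requires two distinct elements of $F$ to be congruent modulo $[\sigma^kh]$, and their difference determines that class. So only finitely many classes $[\sigma^kh]$ occur. Since $\sigma$ is injective, there are $m\ge1$, $q\in\Q\setminus\{0\}$ and $c\in\R$ with
\[
\sigma^mh=\theta(h),\qquad \theta(\zeta)=q\zeta+c.
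\]

Consider the set
\[
Z=\{\beta\in\CC:\ \nu_{h,\beta}(Dh)>0,\ \text{or }\nu_{h,\beta}(P)<0\text{ for some }P\in\cD\}.
\]
It contains $i\pi/2$ by Lemma~\ref{lem:liouville}(b). If $Dh=P_0/Q$, then $\nu_{h,\beta}(P_0Q)>0$ for all $\beta\in Z$. Thus $Z$ lies in the zero set of a nonzero Laurent polynomial in $e^{\zeta/r}$, for some integer $r\geq1$. It follows that $Z$ has no accumulation point in $\CC$ and that its real parts are bounded.

By (O1) and~\eqref{eq:equivariance}, for every $P\in\cK$,
\[
\nu_{h,\beta}(\sigma^mP)=\nu_{\sigma^mh,\theta(\beta)}(\sigma^mP)=\nu_{h,\theta(\beta)}(P).
\]
Since $\sigma^m\cD=\cD$ and $\sigma^mDh=qDh$, we obtain $\theta(Z)=Z$. If $|q|\ne1$, the orbit of $i\pi/2$ under $\theta$ or $\theta^{-1}$ accumulates at the real fixed point of $\theta$. If $q=1$ and $c\ne0$, the real parts of this orbit are unbounded. Both cases are impossible. Hence $\theta\circ\theta$ is the identity, and $\sigma^{2m}h=h$.

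\smallskip\noindent\emph{Step 2: every $h\in S$ is fixed by a power of $\sigma$.}
The coordinates $x_i$ belong to $\cM$, and hence so do the components $R_i=\sigma x_i$. Let $\mathcal U$ be the real span of $\cN_0$ and of all $\tanh\sigma^kh$ with $k\ge0$ and $h\in\bigcup_i\supp R_i$. This space is $\sigma$-invariant, and it is finite-dimensional by Step~1. Since $\sigma^kf_i=D\sigma^kx_i\in D\mathcal U$, the orbit of each component $f_i$ spans a finite-dimensional space.

Whenever the orbit of $\phi\in\cN$ spans a finite-dimensional space, the set $\bigcup_k\sigma^k(\supp\phi)$ is finite, because it lies in the union of the supports of a basis. The injective map $\sigma$ permutes this set, so every element of $\supp\phi$ is fixed by a power of $\sigma$. Apply this observation to the $f_i$, then to the elements of their supports, and so on through $S$.

As $S$ is finite, one power $\sigma^M$ fixes all neurons. It therefore fixes $Vx$. \qed
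\end{proof}

\subsection{Exact verification proxies}
\label{sub:exact}

Call the matrix $A$ in~\eqref{eq:split} \emph{non-resonant} if it has no eigenvalue in $2\pi i\Q\setminus\{0\}$. This includes $A=0$ and every matrix with real spectrum.

\begin{lemma}\label{lem:constant}
If $A$ is non-resonant and, for some integer $M\ge1$, all functions $V\Phi(\cdot,u)$ are $M$-periodic, then $Vf\equiv0$.
\end{lemma}

\begin{proof}
The function $g_u(t)=N(\Phi(t,u))$ is $M$-periodic. Let $\bar g_u$ be its mean. By non-resonance, the series
\[
G(s)=\sum_{k\ne0}\Bigl(\frac{2\pi ik}{M}I-A\Bigr)^{-1}e^{2\pi iks/M}
\]
defines a real matrix-valued function in $L^2(0,M)$. Put
\[
p_u(t)=\frac1M\int_0^MG(s)\,g_u(t-s)\,ds,\qquad y_u(t)=\Phi(t,u)-p_u(t).
\]
The function $p_u(t)$ is $M$-periodic in $t$, continuously differentiable in $(t,u)$, and uniformly bounded. Comparing Fourier coefficients gives $\dot p_u=Ap_u+g_u-\bar g_u$, and hence $\dot y_u=Ay_u+\bar g_u$.

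The function $V\dot y_u(t)=Ve^{tA}\dot y_u(0)$ is an $M$-periodic exponential polynomial. It is therefore a combination of functions $e^{\lambda t}$, where $\lambda$ is an eigenvalue of $A$ and $e^{\lambda M}=1$. By non-resonance it is constant. It is also the derivative of a periodic function, so it vanishes. Thus $Vy_u$ is constant.

For fixed $s$, the curve $t\mapsto y_u(t)+p_u(t+s)$ consequently has the same image under $V$ as $\Phi(t+s,u)$. The value of $N$ along it is $g_u(t+s)$, so it solves~\eqref{eq:ode}. Its initial state $u_s=y_u(0)+p_u(s)$ satisfies $p_{u_s}(0)=p_u(s)$. The $C^1$ map
\[
\Pi(u)=u-p_u(0)
\]
therefore obeys $\Pi(u_s)=\Pi(u)$. Differentiating at $s=0$ gives $\Pi'(u)\dot p_u(0)=0$, while $V\dot p_u(0)=Vf(u)$.

If $Vf\not\equiv0$, then $Vf\ne0$ on a dense set by analyticity. So $\det\Pi'\equiv0$, and the image of $\Pi$ has measure zero by Sard's theorem. However, for every $a\in\R^n$ the bounded continuous map $u\mapsto a+p_u(0)$ has a fixed point by Brouwer's theorem. Hence $\Pi$ is onto, a contradiction. \qed
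\end{proof}

These lemmas give the answer to Problem~\ref{pb:exact}. We write $\varphi(A)=\int_0^1e^{sA}\,ds$.

\begin{theorem}[Exact proxy]\label{thm:exact}
Let $f(x)=Ax+N(x)$ be a tanh network with $A$ non-resonant. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Phi(1,\cdot)$ agrees with some tanh network on a nonempty open set;
\item[(ii)] all neurons of $f$ are constant along all trajectories, that is, $Vf\equiv0$;
\item[(iii)] $\Phi(1,u)=u+\varphi(A)f(u)$ for all $u\in\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), the two maps agree everywhere by analyticity, so Lemmas~\ref{lem:periodic} and~\ref{lem:constant} give (ii). Under (ii), $N$ is constant along each trajectory. Hence $\dot x(t)=e^{tA}f(u)$, and integration gives (iii). Finally, the right-hand side of (iii) is a tanh network. \qed
\end{proof}

For a multilayer perceptron, $\varphi(A)=I$ and (iii) says that $\varepsilon\equiv0$. In linear coordinates $(y,z)$ with $\ker V=\{y=0\}$, condition (ii) reads $f(y,z)=(0,F(y))$. So either the model is an additive coupling layer, or the error of every tanh proxy is a nonzero analytic map, which is nonzero at almost every input. In the second case, adding blocks or changing weights can reduce the error but can never remove it.

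For the block $u+f(u)$ itself, no assumption on $A$ is needed.

\begin{corollary}\label{cor:own}
For any tanh network $f$, the error $\varepsilon$ vanishes on a nonempty open set if and only if $Vf\equiv0$ and $\varphi(A)f\equiv f$.
\end{corollary}

\begin{proof}
Sufficiency follows from the implication (ii)$\Rightarrow$(iii), which holds for every $A$. Conversely, analyticity gives $\varepsilon\equiv0$. By variation of constants, $\Phi(1,u)-e^Au$ is bounded, so $e^A=I+A$. No nonzero purely imaginary $\lambda$ satisfies $|e^\lambda|=|1+\lambda|$. Thus $A$ is non-resonant, and Theorem~\ref{thm:exact} applies. \qed
\end{proof}

\subsection{Converse error bound}
\label{sub:converse}

We return to an arbitrary $L$-Lipschitz field. Fix $u$, and put $v(s)=f(\Phi(s,u))$ and $\eta(s)=\varepsilon(\Phi(s,u))$. Assume that $\|\eta(s)\|\le\delta$ for all $s\ge0$. Because~\eqref{eq:ode} is autonomous,
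\begin{equation}\label{eq:mean}
Tv-v=\eta,\qquad\text{where }(Tv)(s)=\int_0^1v(s+r)\,dr.
\end{equation}
We solve this equation for the velocity $v$ in terms of the error $\eta$.

\paragraph{A particular solution.}
Let $\rho$ be the renewal density of the uniform law on $[0,1]$, that is, the solution of $\rho=\mathbf 1_{[0,1)}+\mathbf 1_{[0,1)}*\rho$ that vanishes for $s<0$. Explicitly,
\[
\rho(s)=e^s\quad(0\le s<1),\qquad \rho(s)=\int_{s-1}^s\rho(r)\,dr\quad(s\ge1).
\]

\begin{lemma}\label{lem:renewal}
The function $\rho$ is bounded, and $\int_0^\infty|\rho(s)-2|\,ds\le\frac32$.
\end{lemma}

\begin{proof}
Integrating $\rho'(s)=\rho(s)-\rho(s-1)$ gives, for integers $m\ge1$ and $0\le r<1$,
\[
\rho(m+r)=\int_0^1\bigl(e^r-e^{r-y}\mathbf 1_{y<r}\bigr)\,\rho(m-1+y)\,dy.
\]
For each $r$, the kernel is a probability density in $y$ that is at least $y$. Hence the ranges of $\rho$ on successive unit intervals are nested, and their lengths are at least halved at each step. In particular, $\rho$ has a limit, which lies in the closure of every range.

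For $s\ge1$, the integral $\int_{s-1}^s(1-s+r)\rho(r)\,dr$ is constant, as differentiation shows, and at $s=1$ it equals $1$. So the limit is $2$. On $[1,2]$ we have $\rho(s)=e^{s-1}(e-s)$, whose range has length $e^{e-2}-e+1<\frac12$. Thus $\int_1^\infty|\rho-2|\le1$. Finally, $\int_0^1|\rho-2|=e-5+4\ln2<\frac12$. \qed
\end{proof}

We can therefore define
\[
v_0(s)=-\eta(s)-\int_0^\infty(\rho(r)-2)\,\eta(s+r)\,dr+2\int_0^s\eta(r)\,dr.
\]
If $\eta$ has compact support, $v_0$ differs by a constant from $-\eta-\int_0^\infty\rho(r)\eta(\cdot+r)\,dr$, and the renewal equation gives $Tv_0-v_0=\eta$. Truncation and dominated convergence extend this identity to bounded $\eta$. Note that $v_0$ grows at most linearly.

\paragraph{The homogeneous equation.}
For $z\ne0$, the function $e^{zs}$ is fixed by $T$ exactly when
\begin{equation}\label{eq:roots}
e^z=1+z.
\end{equation}
The nonzero roots are simple and not real. Their real parts are positive, since $\int_0^1e^{zr}\,dr=1$. The identity $|1+z|=e^{\re z}$ shows that a root is determined up to conjugation by its real part, and that only finitely many roots lie to the left of any vertical line.

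Let $z_*$ be a nonzero root of least modulus, and put $L_*=|z_*|$. A root $a+ib$ with $b>0$ satisfies $\sin b>0$, $\cos b>0$ and $\tan b=b/(1+a)<b$. This forces $b>2\pi$, so $L_*>2\pi$. Numerically,
\[
z_*\approx2.0888+7.4615\,i,\qquad L_*\approx7.748.
\]

\begin{lemma}\label{lem:homogeneous}
If $L<L_*$, or if $v$ is bounded on $[0,\infty)$, then $v-v_0$ is constant.
\end{lemma}

\begin{proof}
The function $w=v-v_0$ satisfies $Tw=w$, so $w'(s)=w(s+1)-w(s)$. By Gr\"onwall's inequality, $w(s)=O(e^{Ls})$. For $\re z>L$, its Laplace transform obeys
\[
(e^z-1-z)\,\hat w(z)=\int_0^1e^{z(1-s)}w(s)\,ds-w(0).
\]
The right-hand side is entire, vanishes at $0$, and is bounded for $\re z\le L+1$. Thus $\hat w$ extends meromorphically with finitely many poles, all simple, and it tends to zero at infinity in that half-plane. It is also bounded for $\re z\ge L+1$. By Liouville's theorem, $\hat w$ is the sum of its principal parts. Hence $w$ is a constant plus finitely many terms $c_ze^{zs}$, where $z$ is a nonzero root of~\eqref{eq:roots}.

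Suppose that such a term is present, and choose $z=a+ib$ among them with $a$ maximal and $b>0$. Then
\[
v(s)=y(s)+o(e^{as}),\qquad y(s)=\re(ce^{zs}),\quad c\in\CC^n\setminus\{0\}.
\]
In particular, $v$ is unbounded. With $s_k=2\pi k/b$, the functions $e^{-as_k}v(\cdot+s_k)$ converge locally uniformly to $y$. The Lipschitz inequality $\|v(t)-v(s)\|\le L\|\int_s^tv\|$ passes to this limit and gives $\|y'\|\le L\|y\|$.

Let $\mu=\max_{\vartheta\in\R}\|\re(ce^{i\vartheta})\|>0$. The suprema of $e^{-as}\|y'(s)\|$ and $e^{-as}\|y(s)\|$ are $|z|\mu$ and $\mu$. So $L\ge|z|\ge L_*$, and neither hypothesis of the lemma holds. \qed
\end{proof}

Under either hypothesis, $v(t)-v(0)=v_0(t)-v_0(0)$, that is,
\begin{equation}\label{eq:velocity}
v(t)-v(0)=\eta(0)-\eta(t)+\int_0^\infty\bigl(\rho(s)-\rho(s-t)\bigr)\,\eta(s)\,ds.
\end{equation}
By Lemma~\ref{lem:renewal}, this kernel has integral $2t$ and $L^1$ norm at most $2t+3$. Integrating in $t$ gives
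\begin{equation}\label{eq:position}
\Phi(t,u)-u-tf(u)=t\,\eta(0)+\int_0^\infty m_t(s)\,\eta(s)\,ds,
\end{equation}
where $m_t(s)=t\rho(s)-\mathbf 1_{s<t}-\int_{s-t}^s\rho(r)\,dr$. The same kernel estimates show that
\[
C(t)=t+\int_0^\infty|m_t(s)|\,ds\qquad\text{satisfies}\qquad t^2\le C(t)\le t^2+5t.
\]
This brings us to the answer to Problem~\ref{pb:converse}.

\begin{theorem}[Converse bound]\label{thm:converse}
Let $f$ be $L$-Lipschitz, and suppose that $\|\varepsilon(\Phi(s,u))\|\le\delta$ for all $s\ge0$. If $L<L_*$, or if $f$ is bounded along this forward trajectory, then for all $t\ge0$,
\[
\|f(\Phi(t,u))-f(u)\|\le(2t+5)\,\delta,\qquad \|\Phi(t,u)-u-tf(u)\|\le C(t)\,\delta.
\]
The condition $L<L_*$ cannot be relaxed to $L\le L_*$. For every $L>0$ and $t>0$, the constant $C(t)$ is optimal, already in the Euclidean plane.
\end{theorem}

\begin{proof}
The two bounds follow from~\eqref{eq:velocity} and~\eqref{eq:position}.

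On $\R^2=\CC$, the field $f(x)=z_*x$ is $L_*$-Lipschitz. It has $\varepsilon\equiv0$ by~\eqref{eq:roots}, although its nonzero trajectories are spirals. So the threshold is sharp.

Given $t>0$ and $\gamma>0$, choose a smooth compactly supported $\chi:\R\to[-1,1]$ with $\chi(0)=1$ and $t+\int_0^\infty m_t\chi>C(t)-\gamma$. The function
\[
g(s)=-\chi(s)-\int_0^\infty\rho(r)\,\chi(s+r)\,dr
\]
is bounded, has bounded derivative, and satisfies $Tg-g=\chi$ on $\R$. For small $\delta>0$, the field $f(x)=(1,\delta g(x_1))$ is bounded and $L$-Lipschitz, and its error is $(0,\delta\chi(x_1))$. At $u=0$, identity~\eqref{eq:position} gives a deviation larger than $(C(t)-\gamma)\delta$. \qed
\end{proof}

In particular, when $L<L_*$, the residual block is exact on $\R^n$ if and only if all trajectories have constant velocity. The constants in Theorem~\ref{thm:converse} depend neither on the dimension nor on the norm, and they do not deteriorate as $L$ approaches $L_*$.

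The bounds in~\cite{sander,sayed} control the error by $\frac12f'f$. We can now also control $\frac12f'f$ by the error.

\begin{corollary}\label{cor:tight}
Let $f$ be $C^2$ and $L$-Lipschitz, and let $\mathcal X$ be forward invariant. Assume that $L<L_*$ or that $f$ is bounded on $\mathcal X$. If $\delta=\sup_{\mathcal X}\|\varepsilon\|$ and $J=\sup_{\mathcal X}\|(f'f)'f\|$ are finite, then
\[
\delta\le\sup_{\mathcal X}\bigl\|\tfrac12f'f\bigr\|\le\delta+\sqrt{5J\delta/2}.
\]
\end{corollary}

\begin{proof}
The first inequality follows from Taylor's formula
\begin{equation}\label{eq:taylor}
\varepsilon(u)=\int_0^1(1-s)\,(f'f)(\Phi(s,u))\,ds.
\end{equation}
For $u\in\mathcal X$, Taylor's formula for $v$ and Theorem~\ref{thm:converse} give
\[
t\,\|(f'f)(u)\|\le(2t+5)\delta+Jt^2/2.
\]
Divide by $2t$ and take the infimum over $t>0$. \qed
\end{proof}

\section{Illustration}
\label{sec:examples}

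\subsection{Fixed-point attractor}

The benchmark used in~\cite{sayed} is $f(x)=\tau x+W\tanh x$ on $\R^5$, with $\tau=-10^{-6}$. Exactly the last three columns of $W$ are nonzero, so the neurons are $\pm x_3,\pm x_4,\pm x_5$. The matrix $A=\tau I$ is non-resonant, and $Vf$ has the nonzero linear part $\tau V$. By Theorem~\ref{thm:exact}, no tanh ResNet of any depth reproduces this model on the input box of~\cite{sayed}, or on any of its sub-boxes with nonempty interior.

In the maximum norm, $L\le|\tau|+\|W\|_\infty<3.63<2\pi$. Theorem~\ref{thm:converse} and Corollary~\ref{cor:tight} therefore apply to this system as well.

\subsection{Exact spiral}

For the field $f(x)=z_*x$, the error is zero, while $\|\frac12f'(x)f(x)\|_2\approx30\|x\|_2$. Without the hypotheses of Corollary~\ref{cor:tight}, the remainder can thus be arbitrarily large for an exact block.

This example also shows that the formula $\varepsilon(u)=\frac12(f'f)(\Phi(t^*,u))$ in~\cite{sayed} must be read componentwise, with a separate $t^*$ for each coordinate. By~\eqref{eq:taylor}, every closed convex enclosure of $\frac12f'f$ over the reachable tube does contain the error. This includes the interval hull used in the experiments of~\cite{sayed}.

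\subsection{Resonance and ReLU activations}

Every eigenvalue excluded in Theorem~\ref{thm:exact} gives a counterexample. Let $\omega=2\pi k/m$ with integers $k\ne0$ and $m\ge1$. For $y\in\CC$, put
\[
\psi_0(y)=\sum_{\xi^m=1}\bar\xi\,\tanh\re(\xi y),\qquad \psi(y)=\psi_0(y)-e^{-i}\psi_0(e^iy),
\]
and consider the tanh neural ODE on $\CC^2=\R^4$ given by
\[
\dot y=i\omega y,\qquad \dot w=i\omega w+\psi(y).
\]
The map $\psi_0$ has nonzero derivative at $0$, and the two terms of $\psi$ have disjoint supports because $\pi$ is irrational. So this field has neurons, and they vary along trajectories.

The function $H(\vartheta)=e^{-i\vartheta}\psi_0(e^{i\vartheta}y(0))$ has period $2\pi/m$. Hence
\[
e^{-i\omega}w(1)-w(0)=\int_0^1\bigl(H(\omega s)-H(\omega s+1)\bigr)\,ds=0.
\]
The time-one map is multiplication by $e^{i\omega}$, so (i) holds while (ii) fails.

The activation function also matters. For $f(x)=\max(x,0)$ on $\R$, we have $\Phi(1,u)=u+(e-1)\max(u,0)$. This is a ReLU residual block, although the neuron is not constant. Theorem~\ref{thm:exact} thus fails for ReLU networks, to which Theorem~\ref{thm:converse} still applies.

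\section{Conclusion}
\label{sec:conclusion}

We have determined when a tanh neural ODE admits an exact tanh proxy. Outside the resonant case, this happens only when its neurons never change along the flow, and one residual block then suffices. For general Lipschitz fields, we have shown that the one-block error controls the deviation from straight motion at all depths, with an optimal constant and an optimal Lipschitz threshold.

Two questions remain open. Theorem~\ref{thm:exact} is qualitative, and a lower bound on the error in terms of the size of the proxy would be useful for verification. Theorem~\ref{thm:converse} uses the error along a whole forward trajectory. For analytic activations, it may be possible to use only the error on the input set.

\end{document}
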